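\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Light}{\mathcal{L}}
\newcommand{\Heavy}{\mathcal{H}}
\newcommand{\Sst}{S^{\star}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
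\newtheorem{remark}[theorem]{Remark}

\title{Zeros, Not Overlap: The Sample Size Needed\\ to Estimate a Normalizing Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling and bridge sampling estimate a normalizing constant from the log ratios of a target $p$ to a proposal $g$. Both need a number of draws that is exponential in a divergence between the two, and hence typically in the dimension. We show that the same log ratios can determine the constant long before the samples overlap, and we find how many are needed. The governing quantity is the number $m$ of complex zeros of $z\mapsto\int p^zg^{1-z}$ near $[0,1]$. If the R\'enyi divergences between $p$ and $g$ are at most of order $V$, the minimax sample size for relative accuracy $\eps$ is $\exp\{\Theta(s\log(eV/s))\}$, where $s=m+\log(V/\eps)\le V$. The familiar exponential cost is the extreme case $s\asymp V$. Without zeros the sample size is quasi-polynomial, the leading constant of its exponent is given by a Green's function, and an explicit quadrature rule attains it. For heavy-tailed log ratios we obtain matching bounds as well: if there are no zeros and only the Kullback--Leibler divergences are bounded by $V$, the exponent is of order $\sqrt{V\log(V/\eps)}$. We verify the absence of zeros for independent coordinates in an unknown parametrization, for Markov chains, and for a class of log-concave targets in any dimension.
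\end{abstract}

\noindent\textbf{Keywords:} Analytic continuation; Bridge sampling; Free energy; Lee--Yang zeros; Marginal likelihood; Minimax sample size.

\section{Introduction}\label{sec:intro}

Marginal likelihoods and free energy differences are often computed from one kind of data. Given an unnormalized target $f$ with integral $\Z$ and a proposal density $g$, one records the log ratio $X=\log(f/g)$ at draws from $g$, from $p=f/\Z$, or from both. The sample sizes required by the standard estimators are well understood. Importance sampling needs about $\exp\{\KL(p\|g)\}$ draws \citep{chatterjee}. \citet{micaletto} shows that the optimal bridge estimator \citep{bennett,mengwong} needs a number of draws inversely proportional to the overlap of $p$ and $g$. When the proposal is somewhat wrong in each of $d$ coordinates, both numbers are exponential in $d$. A shorter run produces two histograms of $X$ separated by a wide gap, and it is usually discarded. These results concern particular estimators, however, and \citet{micaletto} leaves open what an arbitrary estimator can do with both samples. We ask how many draws are needed before the log ratios determine $\Z$, and which property of $(p,g)$ decides this.

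Our starting point is thermodynamic integration \citep{gelmanmeng}: $\log\Z=\int_0^1\mu(t)\dd t$, where $\mu(t)$ is the mean of $X$ under the density proportional to $p^tg^{1-t}$. Reweighting the two samples estimates $\mu$ only very near $t=0$ and $t=1$, but there it does so very accurately. Moreover $\mu-\log\Z$ is the logarithmic derivative of
\[
M(z)=\int p^zg^{1-z}.
\]
Where this integral converges, the only obstacles to continuing $\mu$ analytically are therefore the zeros of $M$. These are the zeros that signal a phase transition in the theory of \citet{yanglee}. We show that their number determines the logarithm of the sample size, up to constant factors.

\paragraph{Contributions.} Let $\Sst$ be the least number of draws per sample with which some function of the log ratios estimates $\log\Z$ to within $\eps$ throughout a class of problems.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
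\item \emph{A zero-counting law.} If $|M|\le e^V$ on a neighbourhood $\Omega$ of $[0,1]$ and $M$ has at most $m$ zeros there, then $\log\Sst\asymp s\log(eV/s)$, where $s=m+\log(V/\eps)\le V$ (Theorem~\ref{thm:law}).
\item \emph{The exact constant without zeros.} For $m=0$ we have $\log\Sst\sim\log V\log(V/\eps)/G$, where $G$ is an explicit value of the Green's function of $\Omega$ (Theorem~\ref{thm:sharp}). This holds for every fixed set of sampled temperatures, including the proposal alone and the target alone. The optimal estimator is a linear combination of reweighted means.
\item \emph{Heavy tails.} If $M$ converges only for $0\le\re z\le1$ and has no zeros near the real axis, then $\log\Sst\asymp V^{1/(1+q)}\log^{q/(1+q)}(V/\eps)$, where $q\in(0,2]$ is a moment index (Theorem~\ref{thm:heavy}). Finite Kullback--Leibler divergences give $q=1$.
\item \emph{Models.} Three families of high-dimensional problems have no zeros (Proposition~\ref{prop:models}). With light tails and fixed $\eps$, $\exp\{O(\log^2d)\}$ draws then suffice for problems on which the optimal bridge needs $\exp\{\Theta(d)\}$ (Remark~\ref{rem:bridge}). If the discrepancy in each coordinate is polynomially small, polynomially many draws suffice (Corollary~\ref{cor:poly}).
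\end{enumerate}

\subsection{Related work and what is new}\label{sec:related}

\paragraph{Sample-size laws.} Besides the results above, \citet{jarzynski} and \citet{yunger} relate the number of nonequilibrium experiments needed for a free energy difference to the dissipated work. \citet{rohwer} describe the short range over which an empirical cumulant generating function converges. \citet{block} give minimax rates for proposal draws over classes defined by coverage or by an $f$-divergence. Such classes do not restrict the zeros, and the rates are exponential in the Kullback--Leibler divergence. Annealing has polynomial cost \citep{stefankovic,kolmogorov,guo}, but it needs draws from a growing number of intermediate distributions. We use only the draws that are already available.

\paragraph{Extrapolation and zeros.} Extrapolating a free energy from cumulants is an old idea \citep{zwanzig}. Our estimator is closest to those of \citet{hummerszabo} and \citet{hummer}, who interpolate between low-order cumulants at the two end states. \citet{flindt} locate zeros from high-order cumulants. The closest rigorous result is the interpolation method of \citet{barvinok}: in a zero-free region, $O(\log(V/\eps))$ Taylor coefficients determine a log partition function to within $\eps$. We borrow this principle. There the coefficients are computed exactly from the model. Here the model is not available, and the question is how much noise can be tolerated.

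\paragraph{Techniques.} Interpolation by Blaschke products comes from optimal recovery \citep{osipenko}, and the conditioning of analytic continuation is studied by \citet{demanet} and \citet{trefethen}. Moment matching with Hermite expansions is a standard source of lower bounds \citep[e.g.][]{cailow}. Fractional exponents like those of Theorem~\ref{thm:heavy} arise from continuation from a short boundary arc in trace reconstruction and population recovery \citep{nazarov,polyanskiy}.

\paragraph{What is new.} To our knowledge, the minimax sample size had not been determined under any condition on the zeros, and no subexponential guarantee was known for estimators that see only the log ratios in the models of Section~\ref{sec:models}. The new results are the three laws, each with a matching lower bound. Parts (a) and (b) of Proposition~\ref{prop:models} are versions of classical facts and are proved for completeness.

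\section{Setting}\label{sec:setting}

\subsection{Log ratios and the geometric path}

A \emph{problem} consists of an integrable function $f\ge0$ and a probability density $g$ that are positive on the same set. Put $\Z=\int f$, $F=\log\Z$, $p=f/\Z$, $X=\log(f/g)$ and $U=X-F$. Then $M(z)=\EE_ge^{zU}$ satisfies
\[
M(0)=M(1)=1,\qquad |M(z)|\le M(\re z).
\]
It converges on a vertical strip containing $0\le\re z\le1$ and is holomorphic in the interior. For real $t$ in the strip let $\Lambda(t)=\log M(t)$, a convex function. Let $\EE_t$ denote expectation under $p_t=ge^{tU}/M(t)$, so that $p_0=g$ and $p_1=p$. Then
\[
\mu(t):=\EE_tX=F+\frac{M'(t)}{M(t)},\qquad F=\int_0^1\mu(t)\dd t .
\]

A \emph{design} is a finite non-empty set $T\subset[0,1]$. An \emph{estimator} $\widehat F$ is a measurable function of the values of $X$ at $S$ independent draws from each $p_\tau$, $\tau\in T$. Importance sampling uses $T=\{0\}$, the harmonic mean $T=\{1\}$, and bridge sampling $T=\{0,1\}$. Some restriction on the use of $f$ is needed, because $f$ determines $\Z$. Ours is the one made by \citet{kolmogorov}. It is also the situation of forward and reverse work measurements, in which $X$ is minus the work \citep{crooks}.

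\begin{definition}[Minimax sample size]
For a class $\mathcal C$ of problems, $\Sst_T(\mathcal C,\eps)$ is the least $S$ for which some estimator satisfies $\PP(|\widehat F-F|>\eps)\le1/4$ for every problem in $\mathcal C$. We omit $T$ when $T=\{0,1\}$.
\end{definition}

Only the law $\nu$ of $X$ under $g$ matters. Indeed $F=\log\int e^x\nu(\mathrm dx)$, and the law of $X$ under $p_\tau$ is proportional to $e^{\tau x}\nu(\mathrm dx)$. Every law $\nu$ on $\RR$ with $\int e^x\nu(\mathrm dx)<\infty$ occurs: take $g=1$ and $f(x)=e^x$ with respect to $\nu$.

\subsection{Overlap and zeros}

For equal sample sizes, the overlap of \citet{micaletto} is $H=\frac12\int pg/(p+g)$. It satisfies $M(1/2)^2\le4H\le M(1/2)$, by the Cauchy--Schwarz inequality and the inequality between harmonic and geometric means. An elementary argument shows that overlap is necessary if nothing else is known.

\begin{proposition}[No gain without structure]\label{prop:nofree}
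For every problem with $H\le1/100$ there is a second problem such that the class consisting of the two has $\Sst(\cdot,1/4)\ge1/(28H)$.
\end{proposition}

We call $\Omega\subset\CC$ a \emph{domain} if it is non-empty, open, bounded, convex and symmetric about the real axis. It is \emph{admissible} if it also contains $[0,1]$.

\begin{definition}[Light-tailed class]
For admissible $\Omega$, the class $\Light(\Omega,V,m)$ consists of the problems for which $M\le e^V$ on $\Omega\cap\RR$ and $M$ has at most $m$ zeros in $\Omega$, counted with multiplicity.
\end{definition}

The first condition says that R\'enyi divergences of some order above one are $O(V)$ in both directions. It implies $|M|\le e^V$ on $\Omega$ and, by convexity of $\Lambda$, $H\ge e^{-O(V)}$. If it holds on an admissible neighbourhood of $\overline\Omega$, Jensen's formula shows that $M$ has $O(V)$ zeros in $\Omega$. The second condition is then no restriction once $m$ is a large multiple of $V$.

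\subsection{Reweighting and quadrature}

From the log ratios $X_1,\dots,X_S$ observed at $\tau\in T$, form
\[
\widehat\ell_\tau(t)=\log\Big(\frac1S\sum_{i}e^{(t-\tau)X_i}\Big),\qquad
\widehat\mu_\tau(t)=\frac{\sum_iX_ie^{(t-\tau)X_i}}{\sum_ie^{(t-\tau)X_i}} .
\]
Their accuracy is governed by
\[
D(t,\tau):=\log\{1+\chi^2(p_t\|p_\tau)\}=\Lambda(2t-\tau)+\Lambda(\tau)-2\Lambda(t).
\]

\begin{lemma}[Reweighting]\label{lem:rew}
Suppose that $D=D(t,\tau)<\infty$ and that $\EE_tU^2$ and $\EE_{2t-\tau}U^2$ are at most $K^2$. For $\eta\in(0,1/2]$, with probability at least $1-2e^D/(S\eta^2)$,
\[
\Big|\widehat\ell_\tau(t)-\int_\tau^t\mu\Big|\le2\eta\qquad\text{and}\qquad|\widehat\mu_\tau(t)-\mu(t)|\le4K\eta .
\]
\end{lemma}

For a domain $\Omega$ and $w\in\Omega$, let $b_w$ be the conformal map of $\Omega$ onto the unit disc with $b_w(w)=0$ and $b_w'(w)>0$. Put $\rho(z,w)=\rho_\Omega(z,w)=|b_w(z)|$. Then $-\log\rho$ is the Green's function of $\Omega$, and $\log\{(1+\rho)/(1-\rho)\}$ is its hyperbolic distance. For distinct real nodes $t_1,\dots,t_n\in\Omega$ define
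\[
L_j(z)=\{1-\rho(z,t_j)^2\}\prod_{i\ne j}\frac{b_{t_i}(z)}{b_{t_i}(t_j)},\qquad
A=\sum_{j}\prod_{i\ne j}\frac1{\rho(t_i,t_j)} .
\]
The functions $L_j$ are real on the real axis, and $\sum_j|L_j|\le A$. For a closed interval $I\subset[0,1]\cap\Omega$, let $w_j=\int_IL_j$ for $j\ge2$, and choose $w_1$ so that $\sum_jw_j=|I|$.

\begin{lemma}[Interpolation and quadrature]\label{lem:interp}
{\rm(a)} If $h$ is holomorphic on $\Omega$ and $|h|\le B$, then for all $z\in\Omega$,
\[
\Big|h(z)-\sum_jh(t_j)L_j(z)\Big|\le B\prod_j\rho(z,t_j).
\]
{\rm(b)} If $\mu$ extends holomorphically to $\Omega$ with $|\mu-F|\le B$, and $|\widehat\mu_j-\mu(t_j)|\le\delta$ for all $j$, then
\[
\Big|\sum_jw_j\widehat\mu_j-\int_I\mu\Big|\le2B\max_{t\in I}\prod_j\rho(t,t_j)+3A\delta .
\]
\end{lemma}

We place all nodes close to the sampled temperatures. Adding nodes reduces the first term in (b) geometrically and increases the amplification $A$ of the sampling error.

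\section{Minimax theory}\label{sec:theory}

Throughout, $\eps\in(0,1]$.

\subsection{The sample size required}

\begin{theorem}[Zero-counting law]\label{thm:law}
For every admissible $\Omega$ there are positive constants $c,C,V_0$ such that, if $V\ge V_0$, $m\ge0$ and $s:=m+\log(V/\eps)\le V$, then
\[
c\,s\log\frac{eV}s\ \le\ \log\Sst\big(\Light(\Omega,V,m),\eps\big)\ \le\ C\,s\log\frac{eV}s .
\]
\end{theorem}

For $s\asymp V$ the theorem gives $\Sst=e^{\Theta(V)}$, the cost of bridge sampling at the worst overlap in the class. For fixed $\eps$, the cost is subexponential in $V$ exactly when $m=o(V)$. It is quasi-polynomial when $m$ is polylogarithmic. The zeros may lie anywhere in $\Omega$, and the estimator does not know where. It returns the value of $F$ for a problem in the class that fits the reweighted means at $O(s)$ nodes.

\subsection{The exact constant}

For an admissible $\Omega$ and a design $T$, define
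\[
G_T(\Omega):=\min_{t\in[0,1]}\sum_{\tau\in T}\log\frac1{\rho_\Omega(t,\tau)}\in(0,\infty).
\]

\begin{theorem}[Sharp sample size without zeros]\label{thm:sharp}
Fix $\Omega$ and $T$. If $V\to\infty$ and $\log(1/\eps)\le V^{o(1)}$, then
\[
\log\Sst_T\big(\Light(\Omega,V,0),\eps\big)=(1+o(1))\,\frac{\log V\,\log(V/\eps)}{G_T(\Omega)} .
\]
The upper bound is attained by the rule $\widehat F=\sum_jw_j\widehat\mu_j$ of Lemma~\ref{lem:interp}, for a slightly smaller domain, with $(1+o(1))\log(V/\eps)/G_T(\Omega)$ equally spaced nodes within $V^{-1/2}$ of each $\tau\in T$.
\end{theorem}

\begin{remark}[The value of the second sample]
Let $\ell$ be the hyperbolic distance between $0$ and $1$ in $\Omega$. The segment $[0,1]$ is a geodesic and $\log\tanh$ is concave, so
\[
G_{\{0\}}=G_{\{1\}}=\log\coth(\ell/2),\qquad G_{\{0,1\}}=2\log\coth(\ell/4).
\]
For the disc of radius $R$ about $1/2$, these are $\log\{R+1/(4R)\}$ and $2\log(2R)$. Thus a single sample already has quasi-polynomial cost. The second sample divides the exponent by at least two, and by an arbitrarily large factor when $\Omega$ is thin.
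\end{remark}

\subsection{Heavy tails}

The importance ratios may have no finite moments beyond the first. Then $M$ diverges outside $0\le\re z\le1$, and the sampled temperatures lie on the boundary of the region of analyticity.

\begin{definition}[Heavy-tailed class]
For $q\in(0,2]$ and $a\in(0,1/2]$, the class $\Heavy(q,a,V)$ consists of the problems for which $M$ has no zero in $R_a=\{0<\re z<1,\ |\im z|<a\}$ and
\begin{equation}\label{eq:holder}
D(r,0)\le Vr^q,\qquad D(1-r,1)\le Vr^q\qquad(0<r\le1/2).
\end{equation}
\end{definition}

By Jensen's inequality, $D(r,0)\le-2\Lambda(r)\le2r\KL(g\|p)$, and symmetrically at the other end. So \eqref{eq:holder} always holds with $q=1$ and $V=2\max\{\KL(p\|g),\KL(g\|p)\}$. For independent coordinates it follows from a $q$-th moment of each coordinate's log ratio (Proposition~\ref{prop:models}).

\begin{theorem}[Sample size under heavy tails]\label{thm:heavy}
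For every $q$ and $a$ there are positive constants $c,C,V_0$ such that, if $V\ge V_0$ and $s:=\log(V/\eps)\le V$, then
\[
c\,V^{\frac1{1+q}}s^{\frac q{1+q}}\ \le\ \log\Sst\big(\Heavy(q,a,V),\eps\big)\ \le\ C\,V^{\frac1{1+q}}s^{\frac q{1+q}} .
\]
The upper bound is attained by $\widehat F=\widehat\ell_0(r)+\sum_jw_j\widehat\mu_j-\widehat\ell_1(1-r)$, with $I=[r,1-r]$ and $r\asymp(s/V)^{1/(1+q)}$. The lower bound holds already for problems with $\lceil V\rceil$ i.i.d.\ coordinates whose normalized log ratios have $q$-th absolute moments at most $C$ under both laws.
\end{theorem}

With $q=1$, the exponent $\KL$ of importance sampling is replaced by its square root, up to a logarithm. With $q=2$ it is replaced by a cube root. As $q\to0$, the power of $V$ tends to one, which is the overlap law.

\subsection{Markov chain draws}

\begin{corollary}\label{cor:mcmc}
Suppose that each sample is a stationary reversible Markov chain with spectral gap at least $\gamma\in(0,1]$. Then the estimators of Theorems~\ref{thm:law}, \ref{thm:sharp} and~\ref{thm:heavy} keep their guarantees when their sample sizes are multiplied by $2/\gamma$.
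\end{corollary}

\section{When are there no zeros?}\label{sec:models}

\begin{proposition}[Zero-free models]\label{prop:models}
In each of the following cases, $\Omega$, $a$ and $C$ depend only on $B$, $\alpha$ and $q$.
\begin{enumerate}[label={\rm(\alph*)}]
\item \emph{Independent coordinates.} Suppose that $p=\bigotimes_{j\le d}p^{(j)}$ and $g=\bigotimes_{j\le d}g^{(j)}$ in some parametrization, and define $U_j$ and $M_j$ for each factor as before. If $M_j(-\alpha),M_j(1+\alpha)\le B$ for some $\alpha>0$ and all $j$, the problem is in $\Light(\Omega,Cd,0)$. If instead $\EE_p|U_j|^q+\EE_g|U_j|^q\le B$ for all $j$, it is in $\Heavy(q,a,Cd)$.
\item \emph{Markov chains.} Suppose that $f\propto\prod_{j\le d}f_j(\theta_{j-1},\theta_j)$ and $g\propto\prod_{j\le d}g_j(\theta_{j-1},\theta_j)$ with respect to a product of probability measures, where $\theta_0$ is fixed and all factors lie in $[1/B,B]$. Then the problem is in $\Light(\Omega,Cd,0)$.
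\item \emph{Log-concave targets.} Let $g\propto e^{-n\mathcal E_0}$ and $f\propto e^{-n\mathcal E_1}$ on $\RR^d$, where $n\ge1$ and $\nabla^2\mathcal E_0,\nabla^2\mathcal E_1\succeq I$. Suppose that both energies extend holomorphically to $\{\theta\in\CC^d:\|\im\theta\|_2<1\}$, and that on this set $\|\nabla^2\mathcal E_i\|_{\rm op}\le B$ and $\|\nabla(\mathcal E_1-\mathcal E_0)\|_2\le B$. Then the problem is in $\Light(\Omega,Cn,0)$, for every $d$.
\end{enumerate}
\end{proposition}

The estimators see only $X$, so the parametrization in (a) need not be known. For example, (a) covers two Gaussians whose relative covariance has eigenvalues bounded away from $0$ and $\infty$ and whose standardized mean shift is bounded in each eigendirection. Part (b) covers state-space models with bounded factors. It also covers the forward and reversed path laws of a driven finite Markov chain whose initial and transition probabilities are bounded below. Quasi-polynomially many work measurements then determine the free energy difference, even when the dissipated work is proportional to the duration $d$. Part (c) covers logistic regression with $n$ covariate vectors in the unit ball, with the prior $\mathcal N(0,I/n)$ as proposal. Its proof runs a Langevin diffusion at complex temperature, an idea of \citet{parisi}. Zero-free regions are also known for many lattice models \citep{dobrushin,barvinok}.

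\begin{remark}[Comparison with the optimal bridge]\label{rem:bridge}
The gain requires a change of estimator. Take i.i.d.\ coordinates with bounded $U_j$ and with $k_0=\KL(g^{(1)}\|p^{(1)})$ different from $k_1=\KL(p^{(1)}\|g^{(1)})$. Let $\eta=|k_1-k_0|/4$. If $S\le e^{cd}$ for a small $c>0$, Hoeffding's inequality shows that with probability tending to one all proposal values of $U$ are within $\eta d$ of $-k_0d$ and all target values are within $\eta d$ of $k_1d$. The optimal bridge estimate is non-decreasing in every log ratio. When each sample is constant, it equals the midpoint of the two values. Its error is therefore at least $\eta d$. On the same problem, Theorem~\ref{thm:sharp} gives error at most $1/d$ from $\exp\{O(\log^2d)\}$ draws.
\end{remark}

When the divergence is spread thinly over many coordinates, the zero-free region is large and a bounded number of nodes is enough for inverse-polynomial accuracy.

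\begin{corollary}[Polynomial sample size]\label{cor:poly}
Let $\alpha\in(0,1/2)$, and consider $d$ independent coordinates with $|U_j|\le d^{-\alpha}$. For $d\ge d_0(\alpha)$, accuracy $\eps$ is achieved from $(d/\eps)^{C/\alpha}$ proposal draws, where $C$ is universal.
\end{corollary}

In this class $\log(1/H)$ can be of order $d^{1-2\alpha}$.

\section{Discussion}\label{sec:discussion}

Two samples that do not overlap may still determine the normalizing constant. Overlap is needed only to protect against a number of zeros proportional to the divergence, as occurs at a first-order phase transition between proposal and target. With fewer zeros, the smoothness of the free energy can take its place, and Theorems~\ref{thm:law}, \ref{thm:sharp} and~\ref{thm:heavy} say by how much.

The results have limits. The estimators use prior knowledge of the class. By Proposition~\ref{prop:nofree}, the log ratios cannot confirm that knowledge with fewer than about $1/H$ draws, so there is no analogue here of the assumption-free certificate of \citet{micaletto}. The estimator for $m>0$ is defined by a search over the class, and we do not give an efficient algorithm for it. The constant $1/G_T(\Omega)$ is large for thin domains, and we have not studied numerically the dimension at which extrapolation overtakes bridge sampling. Finally, the lower bounds concern estimators based on the log ratios. A method that exploits a known factorization, or that samples many intermediate distributions, can do better.

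\begin{thebibliography}{99}\small
\bibitem[Barvinok(2016)]{barvinok} Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.
\bibitem[Bennett(1976)]{bennett} Bennett, C.~H. (1976). Efficient estimation of free energy differences from Monte Carlo data. \emph{J. Comput. Phys.} 22, 245--268.
\bibitem[Block and Shetty(2026)]{block} Block, A. and Shetty, A. (2026). Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.
\bibitem[Cai and Low(2011)]{cailow} Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\bibitem[Chatterjee and Diaconis(2018)]{chatterjee} Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 1099--1135.
\bibitem[Crooks(1999)]{crooks} Crooks, G.~E. (1999). Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. \emph{Phys. Rev. E} 60, 2721--2726.
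\bibitem[Demanet and Townsend(2019)]{demanet} Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 297--331.
\bibitem[Dobrushin and Shlosman(1987)]{dobrushin} Dobrushin, R.~L. and Shlosman, S.~B. (1987). Completely analytical interactions: constructive description. \emph{J. Stat. Phys.} 46, 983--1014.
\bibitem[Flindt and Garrahan(2013)]{flindt} Flindt, C. and Garrahan, J.~P. (2013). Trajectory phase transitions, Lee--Yang zeros, and high-order cumulants in full counting statistics. \emph{Phys. Rev. Lett.} 110, 050601.
\bibitem[Gelman and Meng(1998)]{gelmanmeng} Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Statist. Sci.} 13, 163--185.
\bibitem[Guo et~al.(2026)]{guo} Guo, H., Liu, H., Yang, X., Yin, Y. and Zhang, Y. (2026). Optimal simulated annealing for partition function estimation. arXiv:2609.20337.
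\bibitem[Hummer(2001)]{hummer} Hummer, G. (2001). Fast-growth thermodynamic integration: error and efficiency analysis. \emph{J. Chem. Phys.} 114, 7330--7337.
\bibitem[Hummer and Szabo(1996)]{hummerszabo} Hummer, G. and Szabo, A. (1996). Calculation of free-energy differences from computer simulations of initial and final states. \emph{J. Chem. Phys.} 105, 2004--2010.
\bibitem[Jarzynski(2006)]{jarzynski} Jarzynski, C. (2006). Rare events and the convergence of exponentially averaged work values. \emph{Phys. Rev. E} 73, 046105.
\bibitem[Kolmogorov(2018)]{kolmogorov} Kolmogorov, V. (2018). A faster approximation algorithm for the Gibbs partition function. \emph{Proc. COLT}. arXiv:1608.04223.
\bibitem[Meng and Wong(1996)]{mengwong} Meng, X.-L. and Wong, W.~H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. \emph{Statist. Sinica} 6, 831--860.
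\bibitem[Micaletto(2026)]{micaletto} Micaletto, G. (2026). Overlap, not moments: sample size and standard errors in bridge sampling. arXiv:2610.17403.
\bibitem[Nazarov and Peres(2017)]{nazarov} Nazarov, F. and Peres, Y. (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. \emph{Proc. STOC}.
\bibitem[Osipenko(1972)]{osipenko} Osipenko, K.~Yu. (1972). Optimal interpolation of analytic functions. \emph{Math. Notes} 12, 712--719.
\bibitem[Parisi(1983)]{parisi} Parisi, G. (1983). On complex probabilities. \emph{Phys. Lett. B} 131, 393--395.
\bibitem[Polyanskiy et~al.(2017)]{polyanskiy} Polyanskiy, Y., Suresh, A.~T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proc. COLT}.
\bibitem[Rohwer et~al.(2015)]{rohwer} Rohwer, C.~M., Angeletti, F. and Touchette, H. (2015). Convergence of large-deviation estimators. \emph{Phys. Rev. E} 92, 052104.
\bibitem[\v{S}tefankovi\v{c} et~al.(2009)]{stefankovic} \v{S}tefankovi\v{c}, D., Vempala, S. and Vigoda, E. (2009). Adaptive simulated annealing: a near-optimal connection between sampling and counting. \emph{J. ACM} 56(3), 18.
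\bibitem[Trefethen(2020)]{trefethen} Trefethen, L.~N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60, 901--915.
\bibitem[Yang and Lee(1952)]{yanglee} Yang, C.~N. and Lee, T.~D. (1952). Statistical theory of equations of state and phase transitions.~I. \emph{Phys. Rev.} 87, 404--409.
\bibitem[Yunger Halpern and Jarzynski(2016)]{yunger} Yunger Halpern, N. and Jarzynski, C. (2016). Number of trials required to estimate a free-energy difference, using fluctuation relations. \emph{Phys. Rev. E} 93, 052144.
\bibitem[Zwanzig(1954)]{zwanzig} Zwanzig, R.~W. (1954). High-temperature equation of state by a perturbation method.~I. \emph{J. Chem. Phys.} 22, 1420--1426.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:setting}}\label{app:setting}

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $V$, $m$ or $\eps$. Numbered constants keep their values within a proof, and $V$ is always assumed large. We first record four standard facts.

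\emph{Two-point bound.} Suppose that two problems in $\mathcal C$ have $|F_1-F_0|>2\eps$. Suppose also that their laws of $X$ are within $\Delta$ in total variation at every $\tau\in T$, or within $\Delta$ in $\chi^2$ divergence at every $\tau\in T$. Then
\begin{equation}\label{eq:lecam}
\Sst_T(\mathcal C,\eps)\ge1/(2|T|\Delta).
\end{equation}
Indeed, a successful estimator forces the two laws of the data to be at total variation distance at least $1/2$. This distance is at most $|T|S\Delta$ in the first case and $\frac12\{(1+\Delta)^{|T|S}-1\}^{1/2}$ in the second.

\emph{Moments.} If $B\ge1$ and $|\Lambda|\le B$ on $[t-h,t+h]$, then $\EE_te^{h|U|}\le2e^{2B}$. Hence $\PP_t(h|U|>2B+y)\le2e^{-y}$, and
\begin{equation}\label{eq:moment}
|\Lambda'(t)|\le(\EE_tU^2)^{1/2}\le4B/h .
\end{equation}
In $\Light(\Omega,V,m)$, convexity and $\Lambda(0)=\Lambda(1)=0$ give $|\Lambda|\le CV$ on $\Omega\cap\RR$. So both quantities in \eqref{eq:moment} are at most $CV$ on each compact subinterval.

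\emph{Conformal estimates.} By the Schwarz lemma,
\begin{equation}\label{eq:schwarz}
\frac{|z-w|}{\diam\Omega}\le\rho_\Omega(z,w)\le\frac{|z-w|}{\dist(w,\partial\Omega)} .
\end{equation}
Let $h$ be holomorphic on an admissible $\Omega$, with $\re h\le V$ and $\re h(0)\ge0$. The Borel--Carath\'eodory inequality, transported by $b_0$, and Cauchy's estimates give
\begin{equation}\label{eq:BC}
|h'|,\ |h''|\le CV\quad\text{on each compact subset of }\Omega .
\end{equation}

\emph{Equally spaced nodes.} For $1\le j\le k$,
\begin{equation}\label{eq:nodes}
\prod_{i\le k,\ i\ne j}\frac{|i-j|}k=\frac{(j-1)!\,(k-j)!}{k^{k-1}}\ge\frac{k!}{2^{k-1}k^k}\ge(2e)^{-k}.
\end{equation}
Consider a fixed number of clusters at mutual distance at least $c$, each consisting of $k$ nodes with spacing $r/k$, where $r\le1$. In a fixed domain, \eqref{eq:schwarz} and \eqref{eq:nodes} give
\begin{equation}\label{eq:amp}
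A\le(C/r)^k .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:nofree}]
Let $J=\{X>F\}=\{p>g\}$. Then $g(J)+p(J^c)=\int\min(p,g)\le4H$. Define the second problem by multiplying $\nu$ by $e$ on $(F,\infty)$ and renormalizing. The law of $X$ moves in total variation by at most $(e-1)g(J)\le7H$ at $\tau=0$, and by at most $p(J^c)\le4H$ at $\tau=1$. The value of $F$ increases by
\[
\log\frac{e-(e-1)p(J^c)}{1+(e-1)g(J)}>\frac12 .
\]
Apply \eqref{eq:lecam}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rew}]
Let $W=p_t/p_\tau$ and $W'=W\{X-\mu(t)\}$. Under $p_\tau$ their means are $1$ and $0$. Since $W^2p_\tau=e^Dp_{2t-\tau}$, their second moments are $e^D$ and $e^D\EE_{2t-\tau}(U-\EE_tU)^2\le4K^2e^D$. By Chebyshev's inequality, the sample means satisfy $|\overline W-1|\le\eta$ and $|\overline{W'}|\le2K\eta$ with the stated probability. The two errors in the lemma equal $\log\overline W$ and $\overline{W'}/\overline W$.
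\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
(a) The claim is trivial if $z$ is a node. Otherwise transport everything to the unit disc by $b_z$, so that $z=0$ and the nodes are points $x_j\ne0$. Let $\mathcal B(w)=\prod_j(w-x_j)/(1-\bar x_jw)$, and let $\mathcal B_j$ be the same product without its $j$-th factor. Then $\mathcal B(0)=-x_j\mathcal B_j(0)$ and $\mathcal B'(x_j)=\mathcal B_j(x_j)/(1-|x_j|^2)$. For $\varrho<1$ close to $1$, the residue theorem gives
\[
\frac{\mathcal B(0)}{2\pi\ii}\oint_{|w|=\varrho}\frac{h(w)}{w\mathcal B(w)}\dd w=h(0)-\sum_jh(x_j)(1-|x_j|^2)\frac{\mathcal B_j(0)}{\mathcal B_j(x_j)} .
\]
The right side is the interpolation error. As $\varrho\to1$ we have $|\mathcal B|\to1$ uniformly on the contour, so the error is at most $B|\mathcal B(0)|$.

(b) The rule is exact for constants, and $h=\mu-\mu(t_1)$ vanishes at $t_1$. Hence $\sum_jw_j\mu(t_j)-\int_I\mu=\int_I\{\sum_jh(t_j)L_j-h\}$. Apply (a) with $|h|\le2B$. Finally, $\sum_j|w_j|\le2A+1\le3A$.
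\end{proof}

\section{Proofs for Section~\ref{sec:theory}}\label{app:theory}

\begin{proof}[Proof of Theorem~\ref{thm:law}, upper bound]
Fix an admissible $\Omega'$ whose closure lies in $\Omega$. Fix $c_0\le1/4$ such that the closed discs of radius $2c_0$ about $0$ and $1$ lie in $\Omega'$. Put $r=c_0s/V$ and $k=\lceil C_1s\rceil$, with $C_1$ chosen below. The nodes are $jr/k$ and $1-jr/k$ for $1\le j\le k$, and $\rho$ and $A$ refer to $\Omega'$. We shall find $\delta\in[r^{Cs},1]$ with the following property.
\begin{quote}
$(\ast)$ If two problems in $\Light(\Omega,V,m)$ satisfy $|\mu_1-\mu_2|\le\delta$ at all nodes, then $|F_1-F_2|\le\eps$.
\end{quote}
Take two such problems. Let $\zeta_1,\dots,\zeta_n$, with $n\le2m$, be the zeros of $M_1M_2$ in $\Omega$, and let $\Pi(z)=\prod_l(z-\zeta_l)$. Since $\mu_i=F_i+M_i'/M_i$, the function $h=\Pi\,(\mu_1-\mu_2)$ is holomorphic on $\Omega$.

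\emph{Step 1: an upper bound on $h$.} Write $M_i=N_i\prod_\zeta b_\zeta$, where the product is over the zeros of $M_i$ and the maps $b_\zeta$ are those of $\Omega$. Then $N_i$ has no zeros and $|N_i(0)|\ge1$. The maximum principle gives $|N_i|\le e^V$, because $|b_\zeta|\to1$ at $\partial\Omega$. By \eqref{eq:BC} applied to $\log N_i$, we have $|N_i'/N_i|\le CV$ on $\Omega'$. Cauchy's estimate and \eqref{eq:schwarz} give $|b_\zeta'(z)/b_\zeta(z)|\le C/|z-\zeta|$ on $\Omega'$. Evaluating at one node and using \eqref{eq:moment} gives $|F_1-F_2|\le CV$. Since $\Omega$ is bounded and $V\le e^s$,
\[
|h|\le C^{n+1}(V+n)\le e^{Cs}\quad\text{on }\Omega',\qquad |h|\le e^{Cs}\delta\quad\text{at the nodes.}
\]

\emph{Step 2: a path on which $\Pi$ is not small.} Let $\Gamma_\theta$ be the path from $0$ to $1$ along the two equal sides of the isosceles triangle above $[0,1]$ with base angle $\theta$. Fix $\theta_0\le\pi/6$ such that the closed triangle with base angle $\theta_0$ lies in $\Omega'$. The average of $-\log|\sin(\theta-\varphi)|$ over $\theta\in(0,\theta_0)$ is bounded uniformly in $\varphi$. So for some $\theta\in(0,\theta_0)$,
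\[
\prod_l|\sin(\theta-\arg\zeta_l)|\,|\sin(\theta+\arg(1-\zeta_l))|\ge e^{-Cm}.
\]
Let $z$ lie on the side of $\Gamma_\theta$ that starts at $0$, and put $x=\max(|z|,r)\le0.6$. For every zero $\zeta$,
\[
|z-\zeta|\ge\max(|z|,|\zeta|)\,|\sin(\theta-\arg\zeta)|\ge x\min(1,|\zeta|/r)\,|\sin(\theta-\arg\zeta)| .
\]
Since $M_1(0)M_2(0)=1$, Jensen's formula and \eqref{eq:moment} give
\[
\sum_{l:\,|\zeta_l|<r}\log\frac r{|\zeta_l|}\le\max_{|w|=r}\log|M_1(w)M_2(w)|\le CVr\le Cs .
\]
Therefore $|\Pi(z)|\ge x^{2m}e^{-Cs}$.

\emph{Step 3: interpolation.} For such $z$ and each node $t_j\le r$, compactness and \eqref{eq:schwarz} give $\rho(z,t_j)\le\min(\rho_0,Cx)$ for a constant $\rho_0<1$. This minimum is at most $x^\alpha$ for a small constant $\alpha>0$, as one sees by treating $x\le C^{-2}$ and $x>C^{-2}$ separately. Lemma~\ref{lem:interp}(a) and Steps 1 and 2 now give
\[
|\mu_1(z)-\mu_2(z)|\le e^{C_2s}x^{-2m}(A\delta+x^{\alpha k}),
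\]
where $C_2$ and $\alpha$ do not depend on $C_1$. The same argument applies to the other side of $\Gamma_\theta$, with $x=\max(|1-z|,r)$. Choose $C_1$ so large that $e^{C_2s}\,0.6^{\alpha k-2m}\le e^{-s}/4\le\eps/4$. Put $\delta=\eps e^{-C_2s}r^{2m}/(4A)$, which is at least $r^{Cs}$ by \eqref{eq:amp}. Then $|\mu_1-\mu_2|\le\eps/2$ on $\Gamma_\theta$, whose length is less than $2$. Since $M_i(0)=M_i(1)=1$, we have $F_1-F_2=\re\int_{\Gamma_\theta}(\mu_1-\mu_2)\dd z$. This proves $(\ast)$.

\emph{Step 4: the estimator.} Estimate $\mu$ at each node from the nearer sample. By \eqref{eq:moment}, Lemma~\ref{lem:rew} applies with $D\le CVr\le Cs$ and $K\le CV$. So with $S=\lceil Cke^{Cs}V^2/\delta^2\rceil$, all $2k$ estimates are within $\delta/4$ of their targets with probability at least $3/4$. Fix a sequence of problems in the class whose vectors $(\mu(t_j))_j\in\RR^{2k}$ are dense among those of the whole class. Return $F$ for the first problem whose vector is within $\delta/2$ of the estimates in every coordinate, and return $0$ if there is none. On the event above such a problem exists, and $(\ast)$ bounds the error by $\eps$. Finally, $\log S\le Cs\log(1/r)\le Cs\log(eV/s)$.
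\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}, lower bound]
If $s\le2\log V$, then $s\log(eV/s)\le2\log^2V$. The claim then follows from Theorem~\ref{thm:sharp} with $\eps=1$, which is proved independently below. So assume $s>2\log V$. Then $m\ge s/4$ or $\eps\le e^{-s/4}$.

Let $v=c_1V$ and $\nu_0=\mathcal N(0,v)$. Then $M_0(z)=e^{vz(z-1)/2}$, so this problem is in the class if $c_1$ is small. Let $k=\lfloor c_2s\rfloor$ with $c_2\le c_1$ small, and put
\[
h(z)=\frac{\int_0^zu^k(1-u)^k\dd u}{\int_0^1u^k(1-u)^k\dd u},\qquad\lambda=e^{4\eps}-1\le54\eps .
\]
The denominator is at least $4^{-k}/(2k+1)$, so $|h(z)|\le2|z|\{4|z|(1+|z|)\}^k$. Let $Y\sim\mathcal N(0,1/v)$. Using $\|Y\|_l\le\sqrt{l/v}$, $k\le v$ and the Cauchy--Schwarz inequality,
\[
\|h(Y)\|_4\le\beta:=(Ck/v)^{k/2},\qquad\sup_{z\in\Omega}\EE|h(z+Y)|^2\le C^k .
\]
For small $c_2$ we have $\beta^2\le\{s/(eV)\}^k$, which tends to zero. Define
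\[
Q(z)=1+\lambda\,\EE h(z+Y)^2,\qquad\nu_1(\mathrm dx)=\frac{1+\lambda h(x/v)^2}{Q(0)}\,\nu_0(\mathrm dx).
\]
The moment generating function of $\nu_1$ is $e^{vz^2/2}Q(z)/Q(0)$, and $Q\ge1$ on $\RR$. Since $h(1+Y)=1-h(-Y)$,
\begin{equation}\label{eq:flat}
\|h(Y)^2\|_2\le\beta,\qquad\|h(1+Y)^2-1\|_2\le3\beta .
\end{equation}
Hence $F_1-F_0=\log\{Q(1)/Q(0)\}$ is within $4\lambda\beta$ of $4\eps$, so it lies in $[3\eps,5\eps]$.

The second problem is in the class. On $\Omega\cap\RR$ we have $\log M_1\le Cv+Ck\le V$. The zeros of $M_1$ are those of the polynomial $Q$. If $m\ge s/4$, their number is at most $\deg Q=4k+2\le m$. If $\eps\le e^{-s/4}$, then $|Q-1|\le\lambda C^k<1$ on $\Omega$, so there are none in $\Omega$.

At $\tau\in\{0,1\}$, the density ratio of the two laws of $X$ is distributed under the first law as $\{1+\lambda h(\tau+Y)^2\}/Q(\tau)$. By \eqref{eq:flat} its variance is at most $9\lambda^2\beta^2$. Now \eqref{eq:lecam} gives $\log\Sst\ge k\log(eV/s)-C$.
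\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $G=G_T(\Omega)$ and $s=\log(V/\eps)$. Fix $\iota\in(0,G/2)$, on which constants may depend. Let $\Omega_\lambda=\frac12+\lambda(\Omega-\frac12)$. Since $\rho_{\Omega_\lambda}$ is obtained from $\rho_\Omega$ by an affine change of variables, $G_T(\Omega_\lambda)\to G$ as $\lambda\to1$.

\emph{Upper bound.} Choose $\lambda<1$ such that $\Omega_\lambda$ is admissible and $G_T(\Omega_\lambda)\ge G-\iota$. As $M$ has no zeros, $\Lambda$ extends holomorphically to $\Omega$, and \eqref{eq:BC} gives $|\Lambda'|,|\Lambda''|\le CV$ on $\Omega_\lambda$. Put $r=V^{-1/2}$, and take the nodes $\tau+jr/k$ for $\tau\in T$ and $1\le j\le k$. By uniform continuity,
\[
\prod_{\tau\in T}\rho_{\Omega_\lambda}(t,\tau+jr/k)\le e^{-(G-2\iota)}\qquad(t\in[0,1],\ 1\le j\le k).
\]
Apply Lemma~\ref{lem:interp}(b) on $\Omega_\lambda$ with $I=[0,1]$. Its first term is at most $CVe^{-k(G-2\iota)}$, which is at most $\eps/2$ for $k=\lceil(s+C)/(G-2\iota)\rceil$. Lemma~\ref{lem:rew} applies at each node with $D\le CVr^2=C$ and $K\le CV$. Take $\eta=\eps/(CVA)$ and $S=\lceil Ck/\eta^2\rceil$. Then the second term is at most $\eps/2$ with probability at least $3/4$. By \eqref{eq:amp},
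\[
\log S\le k\log V+Ck+2s=(1+o(1))\frac{s\log V}{G-2\iota}.
\]

\emph{Lower bound.} We perturb a Gaussian moment generating function by a polynomial that is very flat at each $\tau\in T$. The main point is that the result is again the transform of a positive measure.

\emph{Step 1: the polynomial.} Choose $\lambda>1$ with $G_T(\Omega_\lambda)<G+\iota$. Let $\mathcal B=\prod_{\tau\in T}b_\tau$, using the maps of $\Omega_\lambda$. Then $|\mathcal B|<1$ on $\overline\Omega$ and $\max_{[0,1]}|\mathcal B|>e^{-G-\iota}$. By Runge's theorem, $\mathcal B(z)/\prod_\tau(z-\tau)$ is a uniform limit of polynomials on $\overline\Omega$, and by symmetry their coefficients can be taken real. So there is a real polynomial $P$ that vanishes on $T$, with $|P|\le1$ on $\Omega$ and $|P|\ge e^{-G-\iota}$ on a subinterval of $[0,1]$.

Let $k$ be the largest even integer not exceeding $s/(G+2\iota)$. Then $k\to\infty$ and $k=V^{o(1)}$. Define
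\[
y(z)=\frac12+\frac1{4\diam\Omega}\int_0^zP(u)^k\dd u,\qquad Q=1+y^2 .
\]
On $\Omega$ we have $|y|\le3/4$, so $7/16\le|Q|\le2$. Since $k$ is even,
\begin{equation}\label{eq:gap}
\log\{Q(1)/Q(0)\}\ge ce^{-k(G+\iota)} .
\end{equation}

\emph{Step 2: $Q$ has no zero within $c/k$ of the real axis.} For real $x$ put $P_*(x)=\max(1,|P(x)|)$. As $P$ is a fixed polynomial, there is $C_1\ge1$ with $|P(x+w)-P(x)|\le C_1|w|P_*(x)$ for all real $x$ and all complex $|w|\le1$. Let $\ell=1/(2C_1k)$. Then $|P(x+w)|^k\le2P_*(x)^k$ for $|w|\le\ell$.

If $|P(x)|>1$, then $x\notin\Omega$, so $|x|>\ell$. In this case $P^k\ge P(x)^k/2$ on $[x-\ell,x+\ell]$. As $P^k\ge0$ on $\RR$, it follows that $|\int_0^xP^k|\ge\ell P(x)^k/2$. Thus $P_*(x)^k\le Ck(1+|y(x)|)$ for every real $x$. For real $u$ with $|u|\le c/k$ we obtain
\[
|y(x+\ii u)-y(x)|\le Ck|u|(1+|y(x)|)\le\tfrac12(1+|y(x)|)<|y(x)\pm\ii| .
\]
So $y(x+\ii u)\ne\pm\ii$, which proves the claim.

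\emph{Step 3: positivity.} By Step 2, $Q$ is a positive multiple of a product of at most $Ck$ factors $(z-\alpha)^2+\beta^2$, with $\alpha$ real and $\beta\ge c/k$. Let $\phi_\beta$ be the $\mathcal N(0,\beta^{-2})$ density. Then
\[
e^{z^2/(2\beta^2)}\{(z-\alpha)^2+\beta^2\}=\int e^{zx}(\beta^2x-\alpha)^2\phi_\beta(x)\dd x ,
\]
which is the transform of a positive measure. Convolving these measures and a further Gaussian shows that $e^{\sigma^2z^2/2}Q(z)/Q(0)$ is a moment generating function for every $\sigma^2\ge C_2k^3$, where $C_2\ge1$ is a constant.

Let $v=c_1V$ and $n=\lfloor v/(C_2k^3)\rfloor$. Let $\nu_0=\mathcal N(0,v)$, and let $\nu_1$ be the law with moment generating function $e^{vz^2/2}\{Q(z)/Q(0)\}^n$. Neither $M_0$ nor $M_1$ vanishes in $\Omega$, and both are at most $e^{Cv}$ on $\Omega\cap\RR$. So both problems are in $\Light(\Omega,V,0)$ for small $c_1$. Since $V=\eps e^s\ge\eps e^{k(G+2\iota)}$, \eqref{eq:gap} gives
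\[
F_1-F_0\ge cVk^{-3}e^{-k(G+\iota)}\ge c\,\eps k^{-3}e^{k\iota}>2\eps .
\]

\emph{Step 4: the $\chi^2$ divergence.} Fix $\tau\in T$ and write $R(w)=\{Q(\tau+w)/Q(\tau)\}^n=\sum_jR_jw^j$. At $\tau$, the variable $X-v\tau$ has moment generating function $e^{vw^2/2}$ in the first problem and $e^{vw^2/2}R(w)$ in the second. The density ratio is therefore $\sum_jR_jv^{-j/2}\mathrm{He}_j(x/\sqrt v)$, where the $\mathrm{He}_j$ are the Hermite polynomials. By orthogonality,
\[
\chi^2=\sum_{j\ge1}\frac{j!\,R_j^2}{v^j}=\frac v\pi\int_\CC|R(w)-1|^2e^{-v|w|^2}\dd^2w .
\]
Since $P(\tau)=0$, we have $|Q(\tau+w)/Q(\tau)-1|\le(C_3|w|)^k$ for $|w|\le1/C_3$. Since $n\le e^s\le e^{Ck}$, there is a constant $w_0>0$ with $n(C_3w_0)^k\le1$. For $|w|\le w_0$ it follows that $|R(w)-1|\le2n(C_3|w|)^k$. This region contributes at most $4n^2C_3^{2k}k!/v^k$.

For all $w$ we have $|Q(\tau+w)|\le e^{Ck(1+|w|)}$, and $nk\le v/k^2$. So $|R(w)|\le e^{v|w|^2/4}$ for $|w|\ge w_0$, once $k$ is large. This region contributes at most $8e^{-vw_0^2/2}$. Altogether,
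\[
\chi^2\le4V^2(Ck/V)^k+8e^{-cV}=\exp\{-(1-o(1))k\log V\}.
\]
By \eqref{eq:lecam}, $\log\Sst_T\ge(1-o(1))\,s\log V/(G+2\iota)$. Letting $\iota\to0$ in both bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}, upper bound]
Let $r=\frac a2(s/V)^{1/(1+q)}$, so that $a/(2V)\le r\le a/2$. We apply Lemma~\ref{lem:interp}(b) with
\[
\Omega=\{r/4<\re z<1-r/4,\ |\im z|<a/2\},\qquad I=[r,1-r],
\]
and with the nodes $t_j=\frac r2(1+j/k)$ and $1-t_j$ for $1\le j\le k$. All constants below are independent of $r$.

\emph{Size of the integrand.} Condition \eqref{eq:holder} at $1/2$ gives $\Lambda(1/2)\ge-V/2$. By convexity, $-V\le\Lambda\le0$ on $[0,1]$. The function $u=-\log|M|$ is harmonic and non-negative on $R_a$, so Harnack's inequality gives
\[
|M'(z)/M(z)|=|\nabla u(z)|\le2u(z)/\dist(z,\partial R_a).
\]
Let $z\in\Omega$. At the point $(1-\lambda)/2+\lambda z$, with $\lambda\in[0,1]$, the distance to $\partial R_a$ is at least $(1-\lambda)a+\lambda r/4$. Gr\"onwall's inequality along this segment gives $u(z)\le u(1/2)\,r^{-C}$. Hence $|\mu-F|\le V^C$ on $\Omega$.

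\emph{Amplification.} Since $\Omega$ lies in the right half-plane, the Schwarz lemma gives
\[
\rho(t_i,t_j)\ge\frac{|t_i-t_j|}{t_i+t_j}\ge\frac{|i-j|}{4k}.
\]
The other cluster is symmetric, and nodes in different clusters have $\rho\ge1/3$ by \eqref{eq:schwarz}. So $A\le C^k$ by \eqref{eq:nodes}.

\emph{Remainder.} The disc of radius $a/2$ about $x_0=r/4+a/2$ lies in $\Omega$. Comparison with this disc shows that $[r/2,x_0]$ has hyperbolic length at most $\log(2/r)$ in $\Omega$. The hyperbolic density is at most $2/\dist(\cdot,\partial\Omega)$, so $[x_0,1/2]$ has length at most $2/a$. Points at hyperbolic distance $\ell$ have $\rho=\tanh(\ell/2)\le\exp(-2e^{-\ell})$. Thus any two points of $[r/2,1/2]$ have $\rho\le\exp(-re^{-2/a})$. By symmetry, the product of $\rho(t,\cdot)$ over the nodes is at most $e^{-crk}$ for every $t\in I$.

\emph{Conclusion.} With $k=\lceil Cs/r\rceil$, the first term in Lemma~\ref{lem:interp}(b) is at most $\eps/2$. Lemma~\ref{lem:rew} applies at every node, including $r$ and $1-r$, with $D\le Vr^q$ and, by \eqref{eq:moment}, $K=8V/r$. On the intersection of its events, $|\widehat F-F|\le\eps/2+12AK\eta+4\eta$. Take $\eta=\eps/(32AK)$ and $S=\lceil16ke^{Vr^q}/\eta^2\rceil$. Then
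\[
\log S\le C(Vr^q+s/r)\le CV^{1/(1+q)}s^{q/(1+q)} .\qedhere
\]
\end{proof}

The next proof, and that of Proposition~\ref{prop:models}, use the inequality
\begin{equation}\label{eq:elem}
(e^{rx}-1)^2\le(r|x|)^q\max(1,e^x)\qquad(x\in\RR,\ 0<r\le1/2,\ 0<q\le2).
\end{equation}
It follows from $|e^{rx}-1|\le\min(1,r|x|)\max(1,e^{rx})$.

\begin{proof}[Proof of Theorem~\ref{thm:heavy}, lower bound]
Put $b=(s/V)^{1/(1+q)}\in[1/V,1]$ and $\psi=s/b=Vb^q$. We must show that $\log\Sst\ge c\psi$. Note that $\psi\ge V^{1/3}$. Let $k=\lfloor\psi/8\rfloor$, $L=kb\in[1,s/8]$ and $v=c_1V$.

\emph{Step 1: a family of problems.} Let $\omega(x)=\min(1,e^{-x})$ and
\[
\pi_0(x)=v\,\omega(x)\Big\{\frac1{|x|(1+|x|)^3}+b^{1+q}e^{-b|x|}\Big\}.
\]
Every $\pi$ with $0\le\pi\le2\pi_0$ is the L\'evy density of an infinitely divisible law $\nu$ with
\[
\Psi(z):=\log\int e^{zx}\nu(\mathrm dx)=\frac{vz^2}2+\int(e^{zx}-1)\pi(x)\dd x\qquad(0\le\re z\le1).
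\]
Then $M(z)=\exp\{\Psi(z)-z\Psi(1)\}$ has no zeros. Moreover
\[
D(r,0)=vr^2+\int(e^{rx}-1)^2\pi(x)\dd x,\qquad D(1-r,1)=vr^2+\int e^x(e^{-rx}-1)^2\pi(x)\dd x .
\]
Since $\int|x|^q\pi_0(x)/\omega(x)\dd x\le Cv$, \eqref{eq:elem} bounds both by $Cvr^q$. So all these problems lie in $\Heavy(q,a,V)$ if $c_1$ is small.

\emph{Step 2: a flat perturbation.} Define
\[
E(z)=\Big(\frac z{z+b}\Big)^k,\qquad\Phi(z)=z^6E(z)\,(1-z)^6E(1-z)\,e^{z(z-1)} .
\]
For $\re z\ge0$ we have $|z+b|\ge|z|$, so $|E|\le1$. Also $E'/E=L/\{z(z+b)\}$. Differentiating this relation gives $|E^{(j)}(z)|\le CL^j\max(1,|z|^{-2j})$ for $j\le3$. Hence
\[
|\Phi^{(j)}(t+\ii y)|\le CL^3e^{-y^2/2}\qquad(0\le t\le1,\ j\le3).
\]
Let $\phi(x)=(2\pi)^{-1}\int\Phi(t+\ii y)e^{-(t+\ii y)x}\dd y$. This function is real, and by Cauchy's theorem it does not depend on $t\in[0,1]$. Integrating by parts three times, with $t=0$ and with $t=1$, gives
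\[
|\phi(x)|\le C_1L^3\omega(x)(1+|x|)^{-3}.
\]
By Fourier inversion, $\int e^{zx}\phi(x)\dd x=\Phi(z)$ on the strip. Put $\kappa=v/(C_1L^3)$ and $\pi_1(x)=\pi_0(x)+\kappa\phi(x)/x$. Then $v\omega(x)b^{1+q}e^{-b|x|}\le\pi_i(x)\le2\pi_0(x)$ for $i=0,1$, and
\[
\Psi_1(z)-\Psi_0(z)=\kappa\int_0^z\Phi(u)\dd u .
\]
On $[0,1]$ we have $\Phi\ge0$, and on $[1/3,2/3]$ we have $E\ge e^{-3L}$. Therefore
\[
F_1-F_0\ge cVL^{-3}e^{-6L}\ge c\,\eps s^{-3}e^{s/4}>2\eps .
\]

\emph{Step 3: total variation.} At $\tau\in\{0,1\}$, the characteristic function of $X$ in problem $i$ is $\varphi_i(y)=\exp\{\Psi_i(\tau+\ii y)-\Psi_i(\tau)\}$. Its L\'evy density $e^{\tau x}\pi_i(x)$ is at least $vb^{1+q}e^{-b|x|}$ on a half-line. Hence
\[
|\varphi_i(y)|\le\exp\Big\{-\frac{vy^2}2-\frac{vb^qy^2}{b^2+y^2}\Big\}\le e^{-vy^2/2-c_1\psi/2}\qquad(|y|\ge b).
\]
For $|y|\le b$ we have $|E(\pm\ii y)|\le2^{-k/2}$, so the two exponents differ by at most $CV2^{-k/2}$. Both have non-positive real part, so $|\varphi_1-\varphi_0|\le CV2^{-k/2}$ there. Thus $\int|\varphi_1-\varphi_0|\le e^{-c_2\psi}$, and the two densities of $X$ differ by at most $e^{-c_2\psi}$ everywhere. Under both laws,
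\[
\EE|X|\le v+\sqrt v+\int|x|e^{\tau x}\pi_i(x)\dd x\le CV/b\le CV^2 .
\]
So the total variation distance is at most $Re^{-c_2\psi}+CV^2/R$ for every $R>0$. Taking $R=e^{c_2\psi/2}$ bounds it by $e^{-c\psi}$, and \eqref{eq:lecam} gives the claim.

\emph{Step 4: independent coordinates.} Let $d=\lceil V\rceil$. Each law $\nu_i$ arises from the product of $d$ copies of the problem with cumulant generating function $\Psi_i/d$. The normalized log ratio of one coordinate is $X_j-\Psi_i(1)/d$, and $|\Psi_i(1)|/d\le C$. At $\tau\in\{0,1\}$, write $X_j$ as a Gaussian part plus its jumps of size at most one plus its larger jumps. The first two parts have bounded means and variances. The third is a compound Poisson sum $\sum_{l\le N}J_l$ with $\EE N\le C$ and $\EE N\,\EE|J_1|^q\le C$. Its $q$-th absolute moment is at most $\EE N^{q+1}\,\EE|J_1|^q\le C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mcmc}]
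The upper bounds use the law of the draws only through Lemma~\ref{lem:rew} and a union bound. That lemma uses only the means and variances of sample averages. For a stationary reversible chain with gap $\gamma$, the spectral theorem bounds the variance of the average of $u$ over $S$ steps by $2\Var(u)/(\gamma S)$.
\end{proof}

\section{Proofs for Section~\ref{sec:models}}\label{app:models}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
(a) Here $M=\prod_jM_j$. In the first case, $|M_j|\le B$ for $-\alpha\le\re z\le1+\alpha$, so $M\le B^d$ at the real points of this strip. Log-convexity gives $M_j\ge B^{-1/\alpha}$ at these points. Cauchy's estimate gives $|M_j'|\le2B/\alpha$ for $-\alpha/2\le\re z\le1+\alpha/2$. So no $M_j$ vanishes in a fixed thin rectangle about $[0,1]$.

In the second case let $R=(2B)^{1/q}$. By Markov's inequality, $M_j(t)\ge e^{-R}/2$ for $t\in[0,1]$. Since $e^{tx}\le1+e^x$,
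\[
|M_j(t+\ii y)-M_j(t)|\le(\EE_g+\EE_p)|e^{\ii yU_j}-1|\le C|y|^{\min(q,1)} .
\]
So $M_j$ has no zero in $R_a$ for small $a$. By \eqref{eq:elem},
\[
M_j(2r)-M_j(r)^2\le\EE_g(e^{rU_j}-1)^2\le Br^q .
\]
Hence $D(r,0)\le4e^{2R}Bd\,r^q$. The bound on $D(1-r,1)$ follows by exchanging $p$ and $g$.

(b) We may assume $B>1$. Up to a constant, $X=\sum_ju_j$ with $u_j=\log(f_j/g_j)$ and $|u_j|\le2\log B$. So $|U|\le4d\log B$, and $M\le e^{Cd}$ on $[-1,2]$. Fix $t\in[-1,2]$. The factors of $p_t$ lie in $[B^{-3},B^3]$. The integral of all factors after the $j$-th, as a function of $\theta_j$, therefore varies by a ratio of at most $B^6$. So $p_t$ is a Markov chain whose transition densities, with respect to the reference measures $\omega_j$, are at least $\alpha:=B^{-12}$.

For real $y$ let $h_j(x)=\EE_t[\exp(\ii y\sum_{l>j}u_l)\mid\theta_j=x]$. We show by downward induction that $h_j=\lambda_j(1+e_j)$, with a constant $\lambda_j\ne0$ and a function $|e_j|\le1/2$. This holds for $h_d=1$. If it holds for $j$, splitting off $\alpha\omega_j$ from the transition kernel gives
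\[
\frac{h_{j-1}(x)}{\lambda_j}=1+\alpha\int e_j\dd\omega_j+\xi(x),\qquad|\xi|\le\frac{1-\alpha}2+3|y|\log B .
\]
The constant term has modulus at least $1-\alpha/2$. If $|y|\le\alpha/(12\log B)$, then $|\xi|\le\frac12(1-\alpha/2)$, which completes the induction. Thus $|M(t+\ii y)|=M(t)|h_0(\theta_0)|\ne0$.

(c) Let $\mathcal E_z=\mathcal E_0+z(\mathcal E_1-\mathcal E_0)$, and note that $B\ge1$. The function $X$ is $nB$-Lipschitz and $g$ has Gaussian tails, so $M$ is entire. Let $\Omega$ be the open neighbourhood of $[0,1]$ of radius $1/(8B^2)$. For real $t\in\Omega$ we have $\nabla^2\mathcal E_t\succeq I/2$. The Poincar\'e inequality for strongly log-concave measures gives $\Lambda''(t)=\Var_tX\le(2/n)(nB)^2$. Hence $\Lambda\le Cn$ on $\Omega\cap\RR$.

Fix $t\in[0,1]$ and a standard Brownian motion $W$ in $\RR^d$. For complex $z$ with $|z-t|<1/(8B^2)$, consider the pathwise equation
\[
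\theta^z_u=-\int_0^u\nabla\mathcal E_z(\theta^z_{u'})\dd u'+\sqrt{2/n}\,W_u .
\]
The process $\theta^t$ is real, and $\xi=\theta^z-\theta^t$ satisfies $\xi_0=0$ and
\[
\dot\xi=-\{\nabla\mathcal E_t(\theta^t+\xi)-\nabla\mathcal E_t(\theta^t)\}-(z-t)\nabla(\mathcal E_1-\mathcal E_0)(\theta^t+\xi).
\]
By the Schwarz lemma, $\|\nabla^2\mathcal E_t(x+\xi)-\nabla^2\mathcal E_t(x)\|_{\rm op}\le2B\|\xi\|_2$ for real $x$ and $\|\xi\|_2<1$. So as long as $\|\xi\|_2\le1/(4B)$,
\[
\tfrac12\tfrac{\mathrm d}{\mathrm du}\|\xi\|_2^2\le-\tfrac12\|\xi\|_2^2+B|z-t|\,\|\xi\|_2 .
\]
It follows that $\|\xi_u\|_2\le2B|z-t|<1/(4B)$ for all $u$ and every Brownian path. In particular the solution is global, and it is holomorphic in $z$ because the vector field is.

The functions $z\mapsto\EE[X(\theta^z_u)-X(\theta^t_u)]$ are therefore holomorphic on the disc $|z-t|<1/(8B^2)$ and bounded by $n/4$, uniformly in $u$. For real $z$, the process $\theta^z$ is a Langevin diffusion with a strongly convex potential, so its law converges to $p_z$ in Wasserstein distance. These functions thus converge to $\mu(z)-\mu(t)$ for real $z$. By Vitali's theorem, $\mu$ extends holomorphically to the disc. So $M'/M=\mu-F$ has no pole there, and $M$ has no zero. These discs cover $\Omega$.
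\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $\Omega$ be the disc of radius $R=d^\alpha/2$ about $0$. On it $|M_j-1|\le e^{1/2}-1<2/3$ and $|M_j'|\le2$, so $|\mu-F|\le6d$. Also $|U|\le d$, and $\Lambda''\le d$ on $\RR$. Take the nodes $jr/k$ for $1\le j\le k$, with $r=d^{-1/2}$. Lemma~\ref{lem:rew} applies with $D\le1$ and $K=d$. By \eqref{eq:schwarz} and \eqref{eq:nodes}, $\rho(t,t_j)\le2/R$ for $t\in[0,1]$, and $A\le(CR/r)^k\le(Cd)^k$. The first term in Lemma~\ref{lem:interp}(b) is at most $12d(2/R)^k$, which is at most $\eps/2$ for $k=\lceil C\log(d/\eps)/(\alpha\log d)\rceil$. The second is at most $\eps/2$ with probability at least $3/4$ for $S=\lceil Ck(dA/\eps)^2\rceil\le(d/\eps)^{C/\alpha}$.
\end{proof}

\end{document}
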